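# The Price of Continuity in Multi-Facility Location Mechanism Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Golowich, Narasimhan and Parkes [2018] propose two networks for locating $K$ facilities among $n$ agents. MoulinNet represents generalized median rules, while RegretNet-nm is an unrestricted network trained to have low regret. We ask whether the second, given unlimited size and perfect training, can match the best strategy-proof mechanism. We show that it cannot, and determine the loss for uniformly distributed peaks. Let $\rho=n/(n-K)$. Relative to the optimal expected social cost, the best generalized median rule loses a factor $\Theta(\rho)$ and the best low-regret network a factor $\Theta(\rho\log\log\rho/\log^2\rho)$, whereas a discontinuous, deterministic, strategy-proof mechanism loses only a constant factor. The bound for networks holds whenever regret is limited to a fixed fraction, less than one, of the optimal cost. For general product distributions, the loss at vanishing regret is unbounded already with four agents and three facilities.

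## 1 Introduction

A planner who locates public facilities must often ask people where they want them, and cannot use payments to encourage honest answers. For one facility on a line, the strategy-proof mechanisms are well understood [Moulin, 1980]. For several facilities no general description is available, and this makes it attractive to search for good mechanisms by computer.

Golowich *et al.* [2018] do so in two ways. *MoulinNet* places each facility by a generalized median rule, and is strategy-proof by construction. *RegretNet-nm* is a fully connected ReLU network, trained to minimize expected social cost while its expected *ex post* regret is driven toward zero. Since networks are universal approximators, one may expect the second approach to reach the best strategy-proof mechanism in the limit. To our knowledge, this expectation has not been examined.

The difficulty is that regret involves a maximum over misreports. Suppose a facility jumps when an agent changes her report. A network can imitate the jump on all but a tiny set of reports, but on that set the facility passes through every intermediate location. An agent whose peak lies on the way can choose the report that stops it there, however steep the network is.

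We determine what this costs. Our results are as follows:

- We give an exact formula for the least regret with which networks can approach a given mechanism, under any prior with a density (Section 3).
- For uniform peaks, we construct a deterministic strategy-proof mechanism whose expected cost is within a constant factor of optimal, for all $n$ and $K$ (Section 4).
- The best generalized median rule, anonymous or not, loses a factor $\Theta(\rho)$, where $\rho=n/(n-K)$ (Section 5).
- The best low-regret network loses a factor $\Theta(\rho\log\log\rho/\log^2\rho)$ (Section 6). This is our main result. RegretNet-nm is thus more powerful than MoulinNet, but recovers only a polylogarithmic part of a polynomial gap.
- The effect appears in small instances (Section 7). For five uniform agents and four facilities, a simple strategy-proof rule has cost $0.0104$ per agent, against $0.0171$ for the best mechanism reported by Golowich *et al.*, and networks cannot approach this rule with vanishing regret.

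### 1.1 Related Work

Procaccia and Tennenholtz [2013] began the worst-case study of facility location without money. Fotakis and Tzamos [2014] showed that deterministic, anonymous, strategy-proof mechanisms have unbounded ratio for $K\ge3$, even when $n=K+1$. Randomization helps in that regime [Escoffier *et al.*, 2011; Fotakis and Tzamos, 2013], and recent randomized mechanisms weight outcomes by the gaps between reports [Aziz *et al.*, 2026; Jia, 2026]. We borrow two ideas from this literature. One is to study the holes in the set of locations that an agent can obtain [Lu *et al.*, 2010; Fotakis and Tzamos, 2014]. The other, from the Pick the Loser mechanism [Fotakis and Tzamos, 2013], is to deny a facility only to agents whose neighbors receive one.

For expected cost, Sui *et al.* [2013] optimize percentile rules, and Auricchio and Zhang [2024] show that these are asymptotically optimal when $K$ is fixed and $n$ grows. Our bounds cover all $K<n$, and show that this optimality fails as $K/n\to1$.

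Heo [2013] characterizes the two-facility rules that satisfy continuity, anonymity, strategy-proofness and a "users only" axiom as pairs of median rules. Our lower bound needs neither anonymity nor the last axiom, and allows positive regret.

The regret-based approach to design is due to Dütting *et al.* [2017]. You *et al.* [2026] find that the regret of trained auction networks is often underestimated. The obstruction here is different, since it persists when regret is computed exactly.

## 2 Preliminaries

There are $n$ agents with peaks $x=(x_1,\dots,x_n)\in[0,1]^n$, drawn from a prior $\mathcal D$, and $1\le K<n$ facilities. Write $m=n-K$ and $\rho=n/m$, and let $x_{(1)}\le\dots\le x_{(n)}$ be the sorted peaks.

A *mechanism* is a Borel map $f:[0,1]^n\to[0,1]^K$, whose outputs we sort so that $f_1\le\dots\le f_K$. Agent $i$ has cost $c_i(x)=\min_k|x_i-f_k(x)|$, and is *served* if this is zero. Her *regret* at $x$ is $c_i(x)-\inf_t\min_k|x_i-f_k(t,x_{-i})|$. A mechanism is *strategy-proof* if every regret is zero at every profile.

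Let $\mathrm{sc}(f)$ and $\mathrm{rgt}(f)$ be the expected sums of the agents' costs and regrets. Let $\mathrm{opt}_K(x)$ be the least total cost achievable with $K$ facilities, and $\mathrm{OPT}=\mathbb E\,\mathrm{opt}_K(x)$.

**Definition 1.** A *generalized median rule* places its facilities at the points $\min_{S\subseteq\{1,\dots,n\}}\max(\{a^k_S\}\cup\{x_i:i\in S\})$, $1\le k\le K$, for parameters $a_S^k\in[0,1]$. A *network* is a mechanism computed by a feed-forward ReLU network of any size, with offsets, and with outputs clipped to $[0,1]$.

These are the classes that MoulinNet and RegretNet-nm search, with no limit on size. Our lower bounds for networks use only continuity, and also hold without clipping.

**Theorem 1.** *Let the peaks be i.i.d. uniform on $[0,1]$. For all $1\le K<n$, the infimum of $\mathrm{sc}(f)/\mathrm{OPT}$ is*

- *(a) $\Theta(1)$ over strategy-proof mechanisms;*
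- *(b) $\Theta(\rho)$ over generalized median rules;*
- *(c) $\Theta\!\left(\rho\,\dfrac{\ln\ln(16\rho)}{\ln^2(16\rho)}\right)$ over networks with $\mathrm{rgt}(f)\le\gamma\,\mathrm{OPT}$, for each fixed $\gamma\in(0,1)$;*
- *(d) $1$ over networks with $\mathrm{rgt}(f)\le\gamma\,\mathrm{OPT}$, for each $\gamma>1$.*

*Only the constant in the lower bound of (c) depends on $\gamma$.*

We use standard facts about spacings [Rényi, 1953]. The $n+1$ spacings into which $n$ uniform points cut $[0,1]$ are distributed as $(E_j/\Gamma)_j$, where the $E_j$ are independent standard exponentials and $\Gamma=\sum_jE_j$. This vector is independent of $\Gamma$. So the mean of a homogeneous function of degree one or two can be computed for the $E_j$ and then divided by $n+1$ or $(n+1)(n+2)$. The $l$-th smallest $Y$ of $h$ exponentials is distributed as $\sum_{j=0}^{l-1}E_j/(h-j)$. Hence

$$\mathbb EY\ge l/h,\qquad\text{and for }l\le h/2:\quad \mathbb EY\le 2l/h,\quad \mathbb EY^2\le 8l^2/h^2.\tag{1}$$

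**Lemma 1.** *For uniform peaks, $\mathrm{OPT}\ge1/(2\rho^2)$, and the constant rule $f_k=(2k-1)/(2K)$ has cost at most $16\rho^2\,\mathrm{OPT}$.*

*Proof.* The agents who use one facility together pay at least the length of their span. So $\mathrm{opt}_K(x)$ is at least the sum of the $m$ smallest of the $n-1$ inner spacings, and (1) gives the first claim.

The constant rule costs $n/(4K)$, which suffices when $K>n/8$. Otherwise, cut $[0,1]$ into $8K$ equal cells. The squared numbers of peaks in the cells have expected sum at most $n+n^2/(8K)\le n^2/(4K)$. By Cauchy–Schwarz, the $3K$ fullest cells hold at most $\sqrt3\,n/2<7n/8$ peaks in expectation. At most $3K$ cells contain or adjoin a cell with a facility, and an agent in any other cell pays at least $1/(8K)$. Thus $\mathrm{OPT}\ge n/(64K)$. ∎

The constant rule belongs to every class in Theorem 1, so (a)–(c) hold for bounded $\rho$. In the cost bounds of Sections 4–6, the peaks are uniform and $\rho$ exceeds a sufficiently large absolute constant.

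## 3 Regret of Limits of Networks

We first identify the regret that remains when a mechanism is smoothed.

**Definition 2** (Swept regret). Let $\underline f_{ik}(x_{-i})$ and $\overline f_{ik}(x_{-i})$ be the essential infimum and supremum of $t\mapsto f_k(t,x_{-i})$. Set

$$R_i(x_{-i})=\bigcup_{k}\,[\underline f_{ik},\overline f_{ik}],\qquad \mathrm{srgt}(f)=\sum_i\mathbb E\big[c_i(x)-\mathrm{dist}(x_i,R_i)\big].$$

Each integrand is nonnegative almost everywhere. If $f$ is continuous, then $R_i$ is exactly the set of locations at which $i$ can obtain a facility, so $\mathrm{srgt}(f)=\mathrm{rgt}(f)$.

**Theorem 2.** *Let $\mathcal D$ have a density, and let $f$ be any mechanism. If continuous mechanisms $F^j$ converge to $f$ in Lebesgue measure, then $\mathrm{sc}(F^j)\to\mathrm{sc}(f)$ and $\liminf_j\mathrm{rgt}(F^j)\ge\mathrm{srgt}(f)$. There is such a sequence of networks with $\mathrm{rgt}(F^j)\to\mathrm{srgt}(f)$.*

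*Proof.* The costs converge by bounded convergence. Pass to a subsequence that attains the lower limit and converges almost everywhere. For almost every $x_{-i}$, it converges at $(t,x_{-i})$ for almost every $t$. Hence $\limsup_j\underline F^j_{ik}\le\underline f_{ik}$ and $\liminf_j\overline F^j_{ik}\ge\overline f_{ik}$. Since $\mathrm{dist}(z,[a,b])=\max\{0,a-z,z-b\}$, Fatou's lemma gives the inequality.

For the last claim, define $A_\delta g(x)=\mathbb E\,g((1-\delta)x+\delta\xi)$, with $\xi$ uniform on the cube. For bounded Borel $g$, this function is continuous and tends to $g$ in $L^1$ as $\delta\to0$. The outputs of $A_\delta f$ are sorted. Since $\underline f_{ik}\le f_k\le\overline f_{ik}$ almost everywhere,

$$A_\delta\underline f_{ik}\le A_\delta f_k\le A_\delta\overline f_{ik}$$

holds everywhere, and the outer functions do not depend on $x_i$. They therefore bound the locations that $i$ can obtain, which gives $\limsup_{\delta\to0}\mathrm{rgt}(A_\delta f)\le\mathrm{srgt}(f)$.

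ReLU networks are uniformly dense in the continuous functions on the cube [Leshno *et al.*, 1993]. Replacing $A_\delta f$ by a network within distance $\delta$ changes each regret by at most $2\delta$. ∎

Applying Theorem 2 to a cost-minimizing mechanism proves Theorem 1(d), because regret never exceeds cost.

## 4 A Gap Auction for Strategy-Proof Location

We would like to withhold facilities from the $m$ agents who are closest to a neighbor. Such an agent could then exaggerate her distance slightly and obtain a nearby facility. We prevent this with a threshold price in the manner of Vickrey [1961], charged in distance.

Assume $n\ge4m$, and fix $\lfloor n/2\rfloor$ agents as *anchors*. Order all agents by report, breaking ties by putting non-anchors first and then by index. A *candidate* is an agent whose predecessor is an anchor, and a *bidder* is a candidate who is not an anchor. For a candidate $i$, let $a_i$ and $b_i$ be the reports of her predecessor and successor, with $b_i=1$ if she is last. A bidder's *bid* is $d_i=x_i-a_i$. The *gap auction* proceeds as follows.

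1. If there are at least $m$ bidders, drop the $m$ with the lowest bids, breaking ties by index, and let $d^*$ be the $m$-th lowest bid. Each other bidder $i$ receives a facility at $a_i+\max\{d_i,2d^*\}$ if this point is at most $b_i$, and none otherwise.
2. If there are fewer than $m$ bidders, drop the first, third, …, $(2m-1)$-th candidates. These exist, as there are at least $\lfloor n/2\rfloor-1$ candidates.

Every remaining agent receives a facility at her report. At most $K$ facilities are used, and any spare ones duplicate an open one.

**Theorem 3.** *The gap auction is strategy-proof, and has cost $O(\rho^{-2})$ for uniform peaks.*

*Proof.* An agent $i$ with positive cost is a candidate. In both cases her predecessor, and her successor if she has one, are served. She can therefore gain only from a facility in $I=(a_i,b_i)$, or in $I=(a_i,1]$ if she is last.

No other agent reports in $I$. Whatever $i$ reports, a bidder whose report is at most $a_i$ precedes the anchor at $a_i$, so that bidder's facility is at most $a_i$. No facility lies left of its owner's report. Thus $i$ can gain only by reporting in $I$, and only from her own facility.

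A report in $I$ preserves the order. In case 2 she is still dropped. In case 1 the other bids are unchanged. Let $\tau$ be the $m$-th lowest of them, or $\infty$ if there is none. Whenever she is not dropped, $d^*=\tau$, so any facility she can obtain lies in $[a_i+2\tau,b_i]$. If $d_i\le\tau$, no such point is closer to her than $a_i$. If $d_i>\tau$, truthful reporting gives her the closest point of this interval whenever it is nonempty. This proves strategy-proofness.

Let $v$ be the number of bidders. The pattern of anchors in the order is that of $n$ fair coins, conditioned on an event of probability at least $1/(n+1)$. Before conditioning, each of $\lfloor n/2\rfloor$ disjoint adjacent pairs yields a bidder independently with probability $1/4$. So $\Pr[v<n/10]\le(n+1)e^{-\Omega(n)}$, and this event contributes $O(n^{-2})=O(\rho^{-2})$ to the cost.

Now condition on an order with $v\ge n/10\ge2m$. The order is independent of the spacings, and the bids are $v$ distinct spacings. The total cost is at most $2d^*\cdot|\{i:d_i\le2d^*\}|$. For exponential bids, given $d^*$, this count has mean at most $m+vd^*$. By (1), the expected cost is at most $20m^2/(v(n+1))=O(\rho^{-2})$. ∎

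With Lemma 1, this proves Theorem 1(a) and shows that $\mathrm{OPT}=\Theta(\rho^{-2})$.

## 5 Social Cost of MoulinNet

Whether a generalized median rule has a facility at $z$ depends only on $z$ and on the signs of the differences $x_j-z$. This is immediate from Definition 1. Such a rule therefore cannot tell whether an agent it leaves unserved has a close neighbor.

**Theorem 4.** *Every generalized median rule has cost at least $1/(1920\rho)$, and some such rule has cost at most $1/\rho$.*

*Proof.* The percentile rule that serves all ranks except $2,4,\dots,2m$ costs at most $m/(n+1)$.

For the lower bound, note that almost surely the peaks are distinct from each other and from the parameters. Each facility stands at a peak or at a parameter value. Let $L\ge m$ be the number of unserved agents. Call a point a *site* if it is an unserved peak, or a parameter value holding a facility. There are at most $L+(L-m)\le2L$ sites.

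Call $z$ *regular* if at most $60nz$ peaks lie strictly to its left and at most $60n(1-z)$ strictly to its right. Put $\theta=1/(960n)$. Let $z$ be a given parameter value or a given agent's peak, and condition on $z$ and the signs of all $x_j-z$. This determines whether $z$ is a regular site. The other peaks are uniform on their sides of $z$, so for regular $z$ the expected number within distance $\theta$ is at most $120n\theta=1/8$. The expected number of pairs consisting of a regular site and another peak within distance $\theta$ is therefore at most $\mathbb EL/4$.

An unserved agent with cost below $\theta$ yields a pair: either her peak and a served peak, or a parameter site and her peak. Different agents yield different pairs. The site is regular unless the agent lies within $\theta$ of an irregular point.

Suppose $z$ violates the left condition, and $j$ peaks lie in $[0,z+\theta]$. Then $j\ge1$ and $x_{(j)}\le j/(30n)$. For each $j$, this last event has probability at most $\binom nj(j/30n)^j\le(e/30)^j$. Treating the right condition symmetrically, the expected number of agents within $\theta$ of an irregular point is at most $2\sum_jj(e/30)^j<1/4$.

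So, in expectation, at least $\tfrac34\mathbb EL-\tfrac14\ge m/2$ agents pay at least $\theta$. ∎

This proves Theorem 1(b).

## 6 Social Cost of RegretNet-nm

The two theorems of this section, together with $\mathrm{OPT}=\Theta(\rho^{-2})$, prove Theorem 1(c).

### Lower Bound

A *hole* of agent $i$ is a component of $[0,1]\setminus R_i(x_{-i})$. Low regret forces the holes to have substantial total length, and low cost forces them to be short. There must then be many of them. We show that continuity limits their number, because an agent cannot move a facility across one of her holes.

**Theorem 5.** *Fix $\gamma\in(0,1)$. Every continuous $f$ with $\mathrm{rgt}(f)\le\gamma\,\mathrm{OPT}$ has*

$$\mathrm{sc}(f)=\Omega\!\left(\frac{\log\log\rho}{\rho\log^2\rho}\right).$$

*Proof.* Constants may depend on $\gamma$. Let $W(x)$ be the number of agents who lie in one of their own holes, and let $w=\mathbb EW$. Since $x_i$ is uniform and independent of $x_{-i}$, $w$ is also the expected total length of all agents' holes.

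*Step 1: $w=\Omega(m)$.* Let $\Delta$ be the $2m$-th smallest of the spacings $x_{(2j)}-x_{(2j-1)}$. By (1), $\mathbb E\Delta^2=O(m^2/n^4)$.

For $K<K'\le n$, take an optimal partition of the agents into $K'$ nonempty clusters. At most $2(n-K')<2m$ agents lie in clusters that are not singletons. So two singletons lie within distance $\Delta$, and merging them gives $\mathrm{opt}_{K'-1}\le\mathrm{opt}_{K'}+\Delta$.

An agent outside her holes has regret equal to her cost. Adding a facility at each of the other $W$ peaks shows that the total regret at $x$ is at least $\mathrm{opt}_{K+W}\ge\mathrm{opt}_K-\min\{W,m\}\Delta$. By Cauchy–Schwarz,

$$(1-\gamma)\,\mathrm{OPT}\le\sqrt{mw\,\mathbb E\Delta^2}.$$

Lemma 1 now gives $w=\Omega(m)$.

*Step 2: a conservation law.* Put $\eta=w/(4n^2)$, and call a hole *long* if its length is at least $2\eta$. Each agent has at most $K+1\le n$ holes, so the long holes have expected total length at least $w/2$.

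*Mark* an agent at $x$ if her cost is at least $\eta$ or another peak lies within $2\eta$ of hers. Let $Z(x)$ count the marked agents. An agent with cost at least $\eta$ lies in a hole or has regret at least $\eta$. Hence

$$\mathbb EZ\le w+\mathrm{rgt}(f)/\eta+4n^2\eta=2w+O(m^2/w)=O(w).$$

Fix $i$ and $x_{-i}$. A *cut* is the midpoint of a long hole of $i$. A *stretch* is a half-open interval whose ends are cuts or $\pm\infty$. The *excess* $\mathrm{ex}(S)$ of a stretch is the number of peaks $x_j$, $j\ne i$, in $S$, minus the number of facilities in $S$.

Whatever $i$ reports, every facility stays at distance at least $\eta$ from every cut. By continuity, **the excess does not depend on $x_i$**. Unmarked agents use distinct facilities, each at distance less than $\eta$ and hence in the agent's own stretch. So for every $x_i$,

$$\#\{\text{marked agents in }S\}\ge\mathrm{ex}(S)+\mathbf 1[x_i\in S].\tag{2}$$

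In any partition of the line into stretches, the excesses sum to $m-1\ge0$. By (2), the positive excesses sum to at most $Z$. Therefore

$$\text{at most }Z\text{ stretches of the partition have negative excess.}\tag{3}$$

*Step 3: few cells contain cuts.* Divide $[0,1]$ into $n$ equal cells, and let $U_i$ be the number that contain a cut of $i$. Keep one cut from every second such cell. The kept cuts bound at least $U_i/2-1$ finite stretches, each of length at least $1/n$.

Let $D_i$ be the distance from $x_i$ to the nearest marked peak, possibly her own. If $x_i$ lies in one of these stretches $S$ and $\mathrm{ex}(S)\ge0$, then (2) gives $|S|\ge D_i$. Each such stretch contributes exactly $1$ to the mean of $\sum_S\mathbf 1[x_i\in S]/|S|$ over $x_i$. Together with (3), this yields

$$\mathbb EU_i\le2+2\,\mathbb EZ+2\,\mathbb E\min\{n,1/D_i\}.\tag{4}$$

Let $\varphi(u)=\min\{1,1/(n|u|)\}$ for $|u|\le1/m$, and $\varphi(u)=0$ otherwise. Put $Y_j=\sum_i\varphi(x_i-x_j)$. Then

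$$\frac1n\sum_i\min\{n,1/D_i\}\le m+\sum_{j\text{ marked}}Y_j.$$

Given $x_j$, the variable $Y_j-1$ is a sum of independent $[0,1]$-valued terms with total mean at most $n\int\varphi=2+2\ln\rho$. Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^{Y_j}\le e^5\rho^4$. Apply $y\le\lambda+e^{y-\lambda}$ with $\lambda=5+5\ln\rho$. However the marks depend on $x$,

$$\mathbb E\sum_{j\text{ marked}}Y_j\le\lambda\,\mathbb EZ+n/\rho=O(w\log\rho).$$

By (4), $\sum_i\mathbb EU_i=O(nw\log\rho)$.

*Step 4: there are few cuts.* Let $H_i$ be the number of cuts of $i$. Exactly $H_i-U_i$ pairs of consecutive cuts share a cell. The stretch between such a pair contains a component of $R_i$, and hence a facility. So it contains a peak or has negative excess.

Let $\kappa=O(\log\rho/\log\log\rho)$ be the least integer with $\kappa!\ge\rho$. Let $X$ count the peaks in cells that hold more than $\kappa$ peaks. Then $\mathbb EX\le n\binom{n-1}{\kappa}n^{-\kappa}\le m$, and (3) gives $H_i\le(\kappa+1)U_i+X+Z$. Hence $\sum_i\mathbb EH_i=O(nw\kappa\log\rho)$.

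*Step 5: the cost.* Given $x_{-i}$, a hole of length $s$ contributes at least $s^2/4$ to the expected cost of $i$. Applying Cauchy–Schwarz to the long holes,

$$\mathrm{sc}(f)\ge\frac{(w/2)^2}{4\sum_i\mathbb EH_i}=\Omega\!\left(\frac{w}{n\kappa\log\rho}\right)=\Omega\!\left(\frac1{\rho\,\kappa\log\rho}\right).\qquad∎$$

### Upper Bound

Both factors lost in Steps 3 and 4 can be gained by a mechanism. We select the unserved agents by a parity walk on a tree, which gains $\log\rho$. We steer the walk into dense runs of served agents, which gains $\log\rho/\log\log\rho$.

**Theorem 6.** *There is a mechanism with zero swept regret and cost $O\big(\log\log\rho/(\rho\log^2\rho)\big)$. Hence networks with arbitrarily small regret achieve a cost of this order.*

The second statement follows from the first by Theorem 2. Ties between reports affect neither cost nor swept regret, so we ignore them. Set

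$$J=\Big\lfloor\frac{\log_2\rho}5\Big\rfloor,\quad Q=2^J,\quad \ell=\Big\lfloor\frac J{2\log_2J}\Big\rfloor,\quad \nu_d=J-d+15,\quad \mu_d=\frac{15}{\nu_d},\quad \alpha_d=\frac{4\mu_d}\ell.$$

Let $q$ be the largest integer with $q\equiv1\pmod 4$ and $q+1\le\rho/2$.

*Trees.* Fix $h=\lfloor n/2\rfloor$ agents as anchors, and call the others *free*. The anchors' reports cut $[0,1]$ into $h+1$ spacings. Group consecutive spacings into *slots* of between $Q^3$ and $2Q^3$ spacings, and consecutive slots into *blocks* of exactly $2Q-1$ slots. The grouping is fixed in advance, and exists because $Q^5\le n$.

In each block, assign the $Q-1$ even-numbered slots, from left to right, to the internal nodes of a complete binary tree of depth $J$ listed in in-order. The *trap* of a node of depth $d$ is the first run in its slot of $\ell$ consecutive spacings whose lengths all lie in $[\alpha_d/n,8\alpha_d/n]$.

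If all its traps exist, the block defines a recursive partition of $[0,1]$. The root has interval $[0,1]$. A node with interval $I=I^-\cup T\cup I^+$, where $T$ is its trap, makes two binary splits. It first separates $I^-$ from $T\cup I^+$, and then $T$ from $I^+$. Its children have intervals $I^-$ and $I^+$. The *leaves* of the partition are the traps and the intervals of depth $J$. If a trap is missing, the partition has the single leaf $[0,1]$. In either case, every splitting point is an anchor's report inside the block.

*Selection.* Given $q$ points, take the partition of the block containing their median. Start from $[0,1]$, and at each split enter the part that holds an odd number of the points. In the final leaf, select the point whose rank is closest to $r_0=(q+1)/2$.

*Mechanism.* Rank the free agents by report. For $1\le g\le m$, *group* $g$ consists of the $q$ ranks following $(g-1)(q+1)$, so that successive groups are separated by one rank. Apply the selection to each group, and call the selected agent its *loser*. Place facilities at the reports of the $K$ agents who are not losers.

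**Lemma 2.** *If the selected point moves left, the selected rank does not increase. If it moves right, the selected rank does not decrease.*

*Proof.* Let the point have rank $r$ and move left. The other case is symmetric.

Suppose the median stays in its block. If the point stays in its leaf, no count changes. Otherwise, both parities flip at the split that separates its old and new positions, and the walk ends left of the old leaf. At most $r$ points now lie there.

Suppose the median moves to another block, necessarily to the left. Then $r\ge r_0$. The points whose new ranks exceed $r_0$ lie at or right of the old median, and hence in the last leaf of the new partition. Their number, $(q-1)/2$, is even. The final leaf has an odd count, so it contains a rank at most $r_0$. The selected rank is thus at most $r_0\le r$. ∎

**Lemma 3.** *The mechanism has zero swept regret.*

*Proof.* Only losers have positive cost. Let $i$ be the loser of group $g$, with rank $r$ among the free agents. Let $a<x_i<b$ be the nearest other reports, infinite if absent. No two losers have adjacent ranks, so these neighbors are served, and $c_i=\min\{x_i-a,b-x_i\}$. There are $(r-1)-(g-1)=r-g$ served free agents left of $(a,b)$.

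Let $i$ report $t$. If $t\in(a,b)$, she passes no other report, and the outcome is unchanged.

If $t<a$, the reports of group $g$ change by replacing $x_i$ with $\max\{t,y\}$. Here $y$ is the free report originally ranked just before the group, or $0$ if $g=1$. By Lemma 2, the group's loser now has rank at most $r$. So $r$ free agents lie left of $(a,b)$, and exactly $g$ of them lose.

If $t>b$, then in the same way $r-1$ free agents lie left of $(a,b)$, and exactly $g-1$ of them lose.

In every case, no facility lies in $(a,b)$ and the number to its left is the same. Each sorted output therefore stays on one side of $(a,b)$, so $R_i$ misses this interval. ∎

*Proof of Theorem 6.* It remains to bound the cost.

*Most blocks are good.* Call a block $B$ holding $N$ free agents *good* if

1. all its traps exist;
2. each of its slots has length in $[Q^3/(2n),16Q^3/n]$;
3. $n|B|/4\le N\le q/2$.

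Write the anchors' spacings as $E_j/\Gamma$. Except with probability $e^{-\Omega(n)}$, we have $\Gamma\in[n/4,n]$, and then any $\ell$ consecutive values $E_j\in[\alpha_d,2\alpha_d]$ qualify as a trap. One value lies in this range with probability at least $\alpha_d/2\ge J^{-2}$. A given run therefore qualifies with probability at least $J^{-2\ell}\ge1/Q$, and a slot contains at least $Q^2$ disjoint runs. So condition 1 fails with probability $e^{-\Omega(Q)}$.

Chernoff bounds give the same estimate for condition 2. They also give it for condition 3: given anchors satisfying condition 2, $N$ is binomial with mean between $n|B|/2$ and $32Q^4=o(q)$.

There are at most $n$ blocks, and $\mathbb EN^2=O(Q^8)$ for each. By Cauchy–Schwarz, the expected number of free agents in bad blocks is at most $n\,O(Q^4)e^{-\Omega(Q)}=O(m/\rho)$. This also bounds the expected number of groups whose median lies in a bad block.

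*The walk stops early.* Condition on the anchors and on the number of free agents in every block. This determines the block $B$ used by a given group. Suppose that $B$ is good. Its $N\le q/2$ free agents have consecutive ranks that include the group's median, so they all belong to the group. Their peaks are i.i.d. uniform on $B$. The other members lie in the first and last leaves, in numbers fixed by the conditioning.

The walk reaches a given node of depth $d$ exactly when every piece split off on the way has an even count. These disjoint pieces consist of $d$ *large* pieces, each containing an odd-numbered slot, and one trap for each right turn. The node's own interval also contains an odd-numbered slot.

Let $\mathcal P$ be the set of pieces. For $\sigma\subseteq\mathcal P$, let $p_\sigma$ be the fraction of $B$ that $\sigma$ covers. Writing each parity indicator as $(1\pm(-1)^{\text{count}})/2$ and expanding, we bound the probability of reaching the node by

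$$2^{-|\mathcal P|}\sum_{\sigma\subseteq\mathcal P}|1-2p_\sigma|^N.$$

If $\sigma$ includes a large piece, then conditions 2 and 3 give $N\min\{p_\sigma,1-p_\sigma\}\ge Q^3/8$, so the term is at most $e^{-Q^3/4}$. If $\sigma$ consists of traps, then $p_\sigma\le1/2$, and a trap of depth $j$ contributes at least $\mu_j$ to $Np_\sigma$. The probability is therefore at most

$$2^{-d}\prod_{\text{right turns }j}\frac{1+e^{-2\mu_j}}2+e^{-Q^3/4}.$$

Sum over the nodes of depth $d$, and let $P_d$ be the probability of reaching this depth. Since $\mu_j\le1$, we have $(3+e^{-2\mu_j})/4\le1-\mu_j/5=1-3/\nu_j\le(\nu_{j+1}/\nu_j)^3$. Hence

$$P_d\le\prod_{j<d}\frac{3+e^{-2\mu_j}}4+Qe^{-Q^3/4}\le2\Big(\frac{\nu_d}{\nu_0}\Big)^3.\tag{5}$$

*Adding up the costs.* A loser in a trap of depth $d$ pays at most $8\alpha_d/n=32\mu_d/(\ell n)$. By (5), the group's expected cost from walks that end in a trap is at most

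$$\frac{32}{\ell n}\Big(\mu_0+\sum_{d=1}^{J-1}(\mu_d-\mu_{d-1})P_d\Big)\le\frac{32}{\ell n}\Big(\frac{15}{\nu_0}+\sum_{d=1}^{J-1}\frac{30\nu_d}{\nu_0^3}\Big)=O\Big(\frac1{n\ell J}\Big).$$

The remaining losers come from bad blocks or from walks that reach depth $J$. By (5), their expected number is $O(m/J^3)$. Let $\delta_i$ be the distance from free agent $i$ to the nearest anchor, and put $\theta=(2\ln\rho)/h=O(J/n)$. Each remaining loser $i$ pays at most $\theta+(\delta_i-\theta)^+$. Since $\Pr[\delta_i>u]\le e^{-hu}$, the sum of $\mathbb E(\delta_i-\theta)^+$ over all free agents is $O(\rho^{-2})$. Altogether,

$$\mathrm{sc}(f)=O\Big(\frac1{\rho\ell J}+\frac1{\rho J^2}+\frac1{\rho^2}\Big)=O\Big(\frac{\log\log\rho}{\rho\log^2\rho}\Big).\qquad∎$$

## 7 Results for Small Instances

### Uniform Peaks

Take $n=5$ and $K=4$, one of the settings tested by Golowich *et al.* The *shorter-side rule* serves everyone except rank 2 if $x_{(3)}-x_{(1)}\le x_{(5)}-x_{(3)}$, and everyone except rank 4 otherwise. It is strategy-proof: a report between the loser's neighbors changes nothing, and any other report leaves no facility between them.

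The loser is uniform between her neighbors, so her mean cost is a quarter of their distance. Let $G,G'$ be independent sums of two exponentials. Then $\mathrm{sc}=\frac14\cdot\frac16\,\mathbb E\min\{G,G'\}=\frac5{96}$, or $1/96$ per agent.

| Percentile | MoulinNet | RegretNet-nm | Shorter-side | Optimum |
|---|---|---|---|---|
| 0.0171 | 0.0188 | 0.0177 | **0.0104** | 0.0083 |

Table 1: Cost per agent for $n=5$, $K=4$. All entries except the fourth are from Golowich *et al.* [2018].

A loser of rank 2 can change the number of facilities on her left only by reporting below $x_{(1)}$, far enough to make rank 4 lose. This is possible when $x_{(3)}>x_{(5)}-x_{(3)}$, and then her whole cost counts as swept regret. With $E_0$ a further exponential, symmetry gives

$$\mathrm{srgt}=\frac2{24}\,\mathbb E\big[G\,\mathbf 1[G<G'<G+E_0]\big]=\frac1{12}\int_0^\infty g^2e^{-2g}\Big(\frac g2+\frac14\Big)dg=\frac1{48}.$$

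By Theorem 2, networks that approach this rule retain an average regret of at least $1/240\approx0.0042$ per agent in the limit. This exceeds the $0.0024$ reported for the trained network.

### Non-Identical Peaks

For other priors, the loss is not bounded by any function of $n$ and $K$.

**Theorem 7.** *Let $n=4$, $K=3$ and $0<p\le1/4$. There is a product prior under which the gap auction has cost $\mathrm{OPT}$, while every continuous $f$ with $\mathrm{rgt}(f)<p^4/2$ has $\mathrm{sc}(f)\ge\mathrm{OPT}/(60p)$.*

*Proof.* Fix $x_3=1-p^2$ and $x_4=1$. Let $x_1=1/4$ with probability $p$, and $x_1=1/2$ otherwise. Let $x_2=0$ with probability $p$, and $x_2=1/2+p^3$ otherwise. We write profiles as $(x_1,x_2)$, and put $A=(1/2,1/2+p^3)$.

The optimal cost is $p^3$ at $A$ and $p^2$ at the other three profiles, so $\mathrm{OPT}\le3p^3$. The gap auction with anchors 1 and 3 attains these costs. It drops agent 2 at $A$ and agent 4 elsewhere, and serves everyone else.

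Suppose $f$ is continuous and $\mathrm{sc}(f)<p^2/20$. The cost at $A$ is below $p^2/10$, so agents 3 and 4 use different facilities and $f_2(A)>3/4$. At the other profiles the cost is below $1/20$, so the three facilities lie within $1/20$ of $x_1$, $x_2$ and $x_4$, one each. We apply the intermediate value theorem in three cases.

- Suppose $f_1(A)\ge1/2+p^3/2$. Agent 1 pays at least $p^3/2$ at $A$. As her report moves to $1/4$, $f_1$ passes through her peak.
- Suppose $f_1(A)<1/2+p^3/2$ and $f_2(1/2,0)\le1/2+p^3$. Agent 2 pays at least $p^3/2$ at $A$. As her report moves to $0$, $f_2$ passes through her peak.
- Suppose $f_2(1/2,0)>1/2+p^3$. Agent 1 pays more than $p^3$ at $(1/2,0)$. As her report moves to $1/4$, $f_2$ passes through her peak.

The profiles $A$ and $(1/2,0)$ have probabilities at least $1/2$ and $p/2$. In each case, $\mathrm{rgt}(f)\ge p^4/2$. ∎

Mixing each marginal with a sufficiently small amount of the uniform distribution gives full support, and changes these bounds only by constant factors.

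## 8 Conclusion

A network that outputs facility locations is constrained by swept regret, which can be positive for a strategy-proof mechanism. For uniform peaks, we have determined the resulting loss up to constant factors for all $n$ and $K$. More depth, width or data cannot remove it, so an architecture that aims at the strategy-proof optimum must allow its outputs to jump. Theorem 1 also suggests reporting regret relative to the optimal cost, since the achievable cost changes sharply when this ratio passes one.

Our upper bound for networks gives arbitrarily small regret and does not control network size. We leave open whether its rate is attainable with regret exactly zero, or by anonymous networks.

## References

[Auricchio and Zhang, 2024] G. Auricchio and J. Zhang. The k-facility location problem via optimal transport: A Bayesian study of the percentile mechanisms. arXiv:2407.06398, 2024.

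[Aziz *et al.*, 2026] H. Aziz, S. Mackenzie, and M. Suzuki. Anchoring for truthfulness: The Random-Anchor Volume mechanism for multi-facility location. arXiv:2608.16550, 2026.

[Dütting *et al.*, 2017] P. Dütting, Z. Feng, H. Narasimhan, and D. C. Parkes. Optimal auctions through deep learning. arXiv:1706.03459, 2017.

[Escoffier *et al.*, 2011] B. Escoffier, L. Gourvès, K. T. Nguyen, F. Pascual, and O. Spanjaard. Strategy-proof mechanisms for facility location games with many facilities. In *Algorithmic Decision Theory*, 2011.

[Fotakis and Tzamos, 2013] D. Fotakis and C. Tzamos. Strategy-proof facility location for concave cost functions. arXiv:1305.3333, 2013.

[Fotakis and Tzamos, 2014] D. Fotakis and C. Tzamos. On the power of deterministic mechanisms for facility location games. *ACM Transactions on Economics and Computation*, 2(4), 2014.

[Golowich *et al.*, 2018] N. Golowich, H. Narasimhan, and D. C. Parkes. Deep learning for multi-facility location mechanism design. In *Proceedings of IJCAI*, 2018.

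[Heo, 2013] E. J. Heo. Strategy-proof rules for two public goods: Double median rules. *Social Choice and Welfare*, 41(4), 2013.

[Jia, 2026] J. Jia. Product gap mechanisms for multi-facility location. arXiv:2608.19633, 2026.

[Leshno *et al.*, 1993] M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6), 1993.

[Lu *et al.*, 2010] P. Lu, X. Sun, Y. Wang, and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In *Proceedings of ACM EC*, 2010.

[Moulin, 1980] H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 35(4), 1980.

[Procaccia and Tennenholtz, 2013] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 1(4), 2013.

[Rényi, 1953] A. Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4, 1953.

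[Sui *et al.*, 2013] X. Sui, C. Boutilier, and T. Sandholm. Analysis and optimization of multi-dimensional percentile mechanisms. In *Proceedings of IJCAI*, 2013.

[Vickrey, 1961] W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance*, 16(1), 1961.

[You *et al.*, 2026] S. You, Z. Zhuang, K. Wang, and Z. Wang. Bridging the gap between estimated and true regret: Towards reliable regret estimation in deep learning based mechanism design. arXiv:2601.13489, 2026.
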